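# Exponential Lower Bounds for Constrained Optimization Using Continuation in Several Parameters at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive continuation method of Kernévez and Doedel, as extended to inequality constraints by Li and Dankowicz, approaches an optimum in $d+1$ runs, where $d$ is the number of design variables. The user selects the initial guess and the order of the runs, and may hope to gain by driving several parameters together. We bound what these freedoms can achieve in the worst case. For all $1\le L\le d$, we construct a strongly convex quadratic objective on an orthant of $\mathbb R^d$, with Hessian arbitrarily close to the identity, that has the following property. Suppose that the coordinates serve as monitor functions, that the parameters are driven in batches of at most $L$, and that the initial guess avoids a prescribed, arbitrarily thin neighborhood of the coordinate hyperplanes. Then the exact solution path of the last batch meets at least $2^{d-O(\sqrt{dL\log 2L})}$ active sets, and at most one fewer singular points. This holds for every choice of batches and every continuous path in the parameters of a batch. Since there are only $2^d$ active sets, the exponent is asymptotically optimal for $L=o(d/\log d)$. By contrast, if all $d$ constraints are violated and relaxed together, no singular point need occur before the optimum. The proof embeds a fault-tolerant circuit in the Karush–Kuhn–Tucker conditions.

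**Key words.** constrained optimization, successive continuation, complementarity conditions, singular points, parametric quadratic programming, lower bounds, fault tolerance

**AMS subject classifications.** 90C33, 90C31, 90C20, 65H20, 68Q17

## 1. Introduction

A continuation method for constrained optimization starts from a point where the optimality conditions are violated in a known way and removes the violations gradually. In the scheme of Kernévez and Doedel [1], they are removed one at a time, beginning with vanishing Lagrange multipliers. Li and Dankowicz [2] incorporate inequality constraints by relaxing a complementarity function, and thereby admit infeasible initial guesses. Their scheme consists of $d+1$ runs, however many constraints there are. Within a run, a constraint becomes active or inactive at a singular point of the complementarity function. At such a point the solver must either step across a corner or be restarted on a new branch.

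Three matters are left open in [2]: how to select the initial guess and the initially fixed parameters, what effect the order of the constraints has, and whether it is better to drive several parameters to zero at once. The third offers the most freedom. A single parameter confines the search to a curve, whereas $L$ parameters provide an $L$-dimensional solution manifold on which one may try to steer around singular points.

The objective of this paper is to determine how much these choices can save in the worst case. We exhibit bound-constrained, strongly convex quadratic problems with nearly unit Hessian on which every path from outside a small ball to the optimum meets at least
$$2^{\,d-C\sqrt{dL\log_2(2L)}}$$
of the $2^d$ active sets, provided that the path violates the optimality conditions only in a fixed set of at most $L$ coordinates. Here $C$ is an absolute constant. The set of coordinates and the path may be chosen with full knowledge of the problem and its solution. The count is thus $(2-o(1))^d$ unless on the order of $d/\log d$ parameters, or more, are driven together. A second family of problems gives a bound of order $2^{\Omega(d/L)}$ on the combined number of runs and singular points when the set of at most $L$ coordinates may change from run to run.

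Exponentially long solution paths are well known when the path is prescribed together with the problem. Murty [3] and Fathi [4] constructed them for complementary pivoting, the latter with symmetric positive definite matrices. Birge and Gana [5] treated Van der Heyden's algorithm, which also enforces complementarity conditions successively. Gärtner, Jaggi, and Maria [6] and Mairal and Yu [7] did the same for regularization paths. Other work defeats a whole family of choices. Morris [8] and Savani and von Stengel [9] cover every dropped label for Lemke paths on polytopes and in bimatrix games. Black [10] covers every shadow path from a given vertex of a linear program. Bach, Disser, Huiberts, and Mosis [11] cover every pivot rule of the active-set method for maximizing a convex function. In these results the admissible paths follow one-parameter families or edges of a polytope. We know of no earlier bound for convex minimization that holds for all continuous paths in every choice of $L$ coordinate parameters.

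The main idea is to regard the optimality conditions as the equations of a circuit, and the conditions that the user has not yet enforced as faulty gates. Several ingredients are borrowed. The oscillations come from iterated tent maps, as in [3, 12]. Geometrically separated scales were used to embed circuits in quadratic programs by Fearnley, Goldberg, Hollender, and Savani [13]. Signals are protected by replication and mixing, following von Neumann [14] and Pippenger [15]. The bypasses at all scales are inspired by the depth-robust graphs of Erdős, Graham, and Szemerédi [16].

Section 2 defines the continuation schedules under consideration, and Section 3 examines a problem in three variables. The general results appear in Section 4. Section 5 describes the circuits, and Section 6 applies them to prove the two lower bounds, using lemmas established in Appendix A. Section 7 discusses limitations and open questions.

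## 2. Problem statement

Write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. Let $\|\cdot\|$ denote the maximum norm and the induced matrix norm. Consider the problem of minimizing
$$f(u)=\tfrac12(u-c)^\top Q(u-c)\quad\text{subject to}\quad G_i(u):=u_i\le0,\quad i\in[d],\tag{2.1}$$
where $Q$ is symmetric and positive definite. Denote the unique minimizer by $\hat u$. With $f$ and the coordinates as monitor functions, the augmented continuation problem of [2] reduces to
$$u=\mu,\qquad \eta\nabla f(u)+\nu+\sigma=0,\qquad \chi(\sigma_i,-u_i)=\kappa_i,\quad i\in[d].\tag{2.2}$$
Here $\eta\in\mathbb R$ and $\mu,\nu,\sigma,\kappa\in\mathbb R^d$, and $\chi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer–Burmeister function. We have identified the multipliers of the monitor functions with their continuation parameters and omitted the parameter that records the value of $f$.

Let $u_0$ be an initial guess with no zero component, and put $\mathbb P=\{i:u_{0,i}>0\}$. It solves (2.2) with $\eta=0$, $\nu=\sigma=0$, and $\kappa_i=2(u_{0,i})_+$. The user selects $\mathbb I\subseteq[d]\setminus\mathbb P$ with $|\mathbb I|+|\mathbb P|\in\{d-1,d\}$. We call an index $i$ *settled* if $\nu_i=\kappa_i=0$. We call it *waiting* if either

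- $i\in\mathbb I$, $\mu_i=u_{0,i}$, and $\kappa_i=0$, or
- $i\in\mathbb P$, $\nu_i=0$, and $\kappa_i=2u_{0,i}$.

A *schedule of width $L$* is a continuous path of solutions to (2.2) of the following form. First, $\eta$ is driven to $1$ while all indices in $\mathbb I\cup\mathbb P$ wait. These indices are then processed in successive batches of at most $L$, with $\eta=1$. During each batch, the indices of earlier batches stay settled and those of later batches wait. The parameters of the current batch may vary in any way, and the batch ends with all of its indices settled. An index outside $\mathbb I\cup\mathbb P$ is settled throughout. The procedure of [2], with branch switching at singular points, has width one.

Put $y=y(u)=-\nabla f(u)$. If $\eta=1$ and $i$ is settled, then $\sigma_i=y_i$ and
$$u_i\le0,\quad y_i\ge0,\quad u_iy_i=0,\qquad\text{or equivalently}\qquad y_i=(y_i+u_i)_+.\tag{2.3}$$
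If the last batch is $J$, its path therefore lies in
$$X_J:=\{u\in\mathbb R^d:\ (2.3)\text{ holds for all }i\notin J\}$$
and ends at $\hat u$. The *active set* of $u\in X_J$ is $\{i\notin J:u_i=0\}$. We call $u\in X_J$ a *singular point* if $u_i=y_i=0$ for some $i\notin J$. At such a point, (2.2) evaluates $\chi$ at its singularity $(0,0)$.

## 3. Motivating example

Let $d=3$ and
$$Q^{-1}=\begin{pmatrix}1&1/2&1/8\\1/2&1&1/2\\1/8&1/2&1\end{pmatrix},\qquad c=\begin{pmatrix}-1\\-11\\-1\end{pmatrix}.$$
Then $\hat u=c$ and $u=c-Q^{-1}y$. Take an initial guess whose components are all large and positive.

Suppose that $\kappa_1$ is driven to zero last. Along this run, $t=-y_1$ decreases from a large value to $0$, and (2.3) gives
$$y_2=\left(\tfrac t2-11-\tfrac12y_3\right)_+,\qquad y_3=\left(\tfrac t8-1-\tfrac12y_2\right)_+ .$$
The solution is

- $(y_2,y_3)=(t/2-11,\,0)$ for $t\ge36$;
- $(y_2,y_3)=(7t/12-14,\,6-t/6)$ for $24\le t\le36$;
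- $(y_2,y_3)=(0,\,t/8-1)$ for $8\le t\le24$;
- $(y_2,y_3)=(0,0)$ for $0\le t\le 8$.

The run meets all four active sets and three singular points. The same happens, by symmetry, if $\kappa_3$ comes last. Suppose instead that $\kappa_2$ comes last. With $t=-y_2$, we find $y_1=y_3=\frac89(t/2-1)_+$, so there is only one singular point.

The long run arises because $y_2$ suppresses $y_3$ and so turns a monotone input into a tent. Composing tents doubles the number of oscillations with each additional variable. The short run shows the weakness of this mechanism: the user may suspend the equation of a variable on which the composition depends. With $L$ parameters, the user may suspend $L$ equations and give the corresponding variables arbitrary continuous values. A lower bound must therefore come from a system that oscillates whichever variables drive it, and that loses few oscillations when those same variables interfere with it.

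## 4. Successive continuation

The first theorem shows that such systems exist, and that they can use nearly all of their variables for doubling.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all integers $1\le L\le d$ and every $\epsilon\in(0,1)$, there is a nonempty open set of data $(Q,c)$ in (2.1), with $\|Q-\mathrm{Id}\|<\epsilon$ and $\|c\|<\epsilon$, for each of which the following holds. For every $J\subseteq[d]$ with $|J|\le L$, every continuous path in $X_J$ from a point with $\|u\|\ge\epsilon$ to $\hat u$ has at least $N$ distinct active sets and at least $N-1$ distinct singular points, where*
$$N=2^{\,d-C\sqrt{dL\log_2(2L)}}.$$

The proof is given in Section 6.1. Because the set of data is open, the effect does not rely on degeneracy.

**Corollary 4.2.** *For these data, consider any schedule of width $L$ whose last batch contains an index $j$ with $|u_{0,j}|\ge5\epsilon$. The path of that batch has at least $N$ active sets and at least $N-1$ singular points. In particular, if $d\ge2$ and $\min_i|u_{0,i}|\ge5\epsilon$, this holds for every choice of $\mathbb I$ and every schedule of width $L$.*

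*Proof.* It suffices to show that $\|u\|\ge\epsilon$ at the start of the last batch, where $j$ is waiting. If $j\in\mathbb I$, then $u_j=u_{0,j}$. If $j\in\mathbb P$ and $\|u\|<\epsilon$, then $\|y\|\le\|Q\|\,\|u-c\|<4\epsilon$. Hence
$$2u_{0,j}=\chi(y_j,-u_j)\le2(|y_j|+|u_j|)<10\epsilon,$$
a contradiction. ∎

A more general strategy may reopen indices that were already settled. The second theorem, proved in Section 6.2, covers this possibility.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For all integers $1\le L\le d$ and every $\epsilon\in(0,1)$, there is a nonempty open set of data, with $\|Q-\mathrm{Id}\|<\epsilon$ and $\|c\|<\epsilon$, for each of which the following holds. Let a continuous path from a point with $\|u\|\ge\epsilon$ to $\hat u$ consist of $R$ runs. Suppose that run $r$ lies in $X_{J_r}$, where $|J_r|\le L$, and has $n_r$ singular points. Then*
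$$R+n_1+\dots+n_R\ge2^{\,d/(CL)-3}.$$

The following comments relate these results to the questions raised in [2].

- *Existence of schedules.* By Lemma A.1, for $\mathbb I=[d]\setminus\mathbb P$ a schedule of width one exists for every initial guess and every order. The lower bounds thus concern problems on which the method succeeds.

- *Optimality of the exponent.* There are at most $2^{d-|J|}$ active sets. Moreover, $X_J$ is the graph over $u_J$ of the minimizer in the remaining variables, and it is a union of $2^{d-|J|}$ convex cells (see Lemma A.2). A straight segment in $u_J$ therefore lifts to a path with at most $2^{d-|J|}$ affine pieces. For $L=o(d/\log d)$, the best path in the worst problem consequently has $(2-o(1))^d$ pieces.

- *Optimality of the width.* If $\mathbb P=[d]$, Lemma A.1 gives a schedule of width $d$ that avoids the singularity of $\chi$ until the final point. On the other hand, $N\ge2^{d/2}$ for $L$ up to a small multiple of $d/\log d$. The range of widths in Corollary 4.2 can thus be enlarged by at most a logarithmic factor.

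- *Other formulations.* The sets $X_J$, and hence both theorems, do not depend on the complementarity function. Furthermore, the procedure of [2] drives $\kappa$ last. For an infeasible guess, its last run therefore has $\nu=0$, and the proof of Corollary 4.2 applies whatever monitor functions were used earlier.

## 5. Some construction details

Let $\operatorname{clip}(x)=\max(-1,\min(1,x))$ and $T(x)=1-2|x|$, and define
$$\varphi_{\rm in}(x)=\operatorname{clip}(4x),\qquad \varphi_{\rm out}(x,z)=\operatorname{clip}\big(2z+12x-3\operatorname{clip}(4x)\big).$$
For $x,z\in[-1,1]$,
$$\varphi_{\rm out}(x,z)=\begin{cases}\operatorname{sgn}x,&|x|\ge1/2,\\ \operatorname{clip}(2z),&|x|\le1/4.\end{cases}\tag{5.1}$$
Thus $\varphi_{\rm out}$ transmits $z$ when $x$ is small and overrides it when $x$ is large. Let $\varphi_{\rm zig}$ be the continuous function that takes the values $-1,1,-1,1$ at $-\frac12,-\frac16,\frac16,\frac12$, is affine between these points, and is constant beyond them.

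A *gate* carries a value in $[-1,1]$. A *layer* $X$ is a set of gates whose cardinality, or *width*, is a power of four. We write $m(X)$ for the mean of its values. A *circuit* begins with a layer of *source* gates. Further layers are appended one at a time, and each is of one of two kinds.

1. An *ordinary layer* $Y$ is associated with a function $\varphi\in\{\varphi_{\rm in},\varphi_{\rm out},\varphi_{\rm zig}\}$. It reads one earlier layer for each argument of $\varphi$, of width $|Y|/4$, $|Y|$, or $4|Y|$. The *rule* of each gate of $Y$ applies $\varphi$ to weighted averages of boundedly many gates in those layers. The weights are specified in Lemma A.3.
2. A *sawtooth* is a single gate that reads a layer of width one. Its rule is the iterate $T^{k+1}$, where $k\ge1$ is a parameter of the circuit.

Each layer may be read by at most two later layers. The *size* of a circuit is obtained by counting $k+5$ for each sawtooth and $C_1$ for every other gate, where $C_1$ is the absolute constant of Lemma A.5.

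Given a set $F$ of *faulty* gates, an assignment of values is *$F$-consistent* if every non-source gate outside $F$ obeys its rule to within $1/16$. A layer is *sound* if at most one eighth of its gates belong to $F$. Lemma A.3 shows that the mean of a sound ordinary layer is within $1/2$ of $\varphi$ applied to the means of the layers that it reads.

Now let the values depend continuously on time. A *swing* of a layer is a closed time interval such that the mean of the layer is at least $1/2$ at one endpoint and at most $-1/2$ at the other. A part of a circuit has *gain* $g$ if every swing of its input layer contains at least $g$ swings of its output layer with disjoint interiors. Gains multiply when parts are connected in series.

A *module of level* $s\ge0$ is attached to an input layer $X$ of width $4^{s+1}$. It is defined recursively to consist of

1. an *entry layer* $U$ of width $4^s$, which applies $\varphi_{\rm in}$ to $X$;
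2. a *core* attached to $U$, which is a sawtooth if $s=0$, and four modules of level $s-1$ in series if $s\ge1$;
3. an *exit layer* $X'$ of width $4^{s+1}$, which applies $\varphi_{\rm out}$ to $X$ and the last layer $Z$ of the core.

The exit layer is the output of the module. A module of level $s$ contains $4^s$ sawtooth gates. By (5.1), a damaged core is bypassed. Disabling a core of level $s$ takes on the order of $4^s$ faults, so that each fault costs only a bounded number of sawtooth gates. Lemma A.4 makes this precise.

Finally, Lemma A.6 converts a circuit of size at most $d$ into a problem (2.1). The gate values are clipped affine functions of $u$. In a neighborhood $W$ of $\hat u$, suspending the conditions in $J$ creates at most $C_0|J|$ faulty gates, where $C_0$ is an absolute constant. The sources sense the distance from the optimum. All are near $-1$ at $\hat u$, and all but $O(|J|)$ are near $1$ on $\partial W\cap X_J$.

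## 6. Applications

In both applications the source layer has width $w=4^S$, the least power of four with $w\ge8(C_0+2)L$. Thus $w=O(L)$ and $1\le S=O(\log 2L)$. We apply Lemma A.6 to the circuit in question and use three observations.

First, every layer of width $w$ is sound, because there are at most $C_0L\le w/8$ faulty gates.

Second, consider a polygonal path from a point with $\|u\|\ge\epsilon$ to $\hat u$ that lies in the union of the sets $X_J$ with $|J|\le L$. It starts outside $W$, and it remains in $W$ from its last point on $\partial W$ onward. At that point the mean of the sources is at least $\frac78\cdot\frac{15}{16}-\frac18>\frac12$. At $\hat u$ it is at most $-\frac{15}{16}$. This final portion of the path is therefore a swing of the source layer.

Third, each gate value is monotone on each segment of the path. The mean of any layer thus has total variation at most $2$ per segment, while every swing contributes at least $1$. Hence
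$$\text{number of segments}\ \ge\ \tfrac12\cdot(\text{gain of the circuit on the final portion}).\tag{6.1}$$

### 6.1. A fixed batch of parameters

*Proof of Theorem 4.1.* Attach modules of level $S-1$ in series to the source layer. Let $n$ be the total number of sawtooth gates, a positive multiple of $w/4$. For $0\le s<S$ there are $n/4^s$ modules of level $s$, each with $5\cdot4^s$ gates in its entry and exit layers. There are $w\le4n$ sources. The size of the circuit is therefore at most
$$n(k+5)+C_1(5nS+4n)\le n(k+C_2S),\qquad C_2:=9C_1+5.$$
Let $k=\lceil\sqrt{dS/L}\,\rceil\le2\sqrt{dS/L}$, and let $n$ be the largest multiple of $w/4$ that does not exceed $d/(k+C_2S)$. Since $k/(k+C_2S)\ge1-C_2S/k$,
$$k(n-8C_0L)-1\ \ge\ d-\frac{C_2Sd}{k}-k\Big(\frac w4+8C_0L\Big)-1\ \ge\ d-C\sqrt{dL\log_2(2L)}\tag{6.2}$$
for an absolute constant $C$. If $n=0$, then (6.2) gives $N\le1$ and there is nothing to prove. Otherwise take the data supplied by Lemma A.6.

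Consider a path as in the theorem, with $a$ active sets and $b$ singular points. By Lemma A.2, its endpoints are joined in $X_J$ by a polygonal path with at most $\min(a,b+1)$ segments. On the final portion of this polygonal path, the gate values are $F(J)$-consistent for one fixed set $F(J)$ of at most $C_0L$ gates. The exit layers of the modules of level $S-1$ have width $w$ and are sound. By Lemma A.4, the circuit has gain $2^{k(n-8C_0L)}$. Now (6.1) and (6.2) give $\min(a,b+1)\ge N$. ∎

### 6.2. Reopened parameters

*Proof of Theorem 4.3.* Take $C=32C_1(C_0+2)$, so that $C_1w\le CL$, and let $n=\lfloor d/(C_1w)\rfloor-1$. If $n<0$, the claim follows from $R\ge1$. Otherwise attach $n$ layers of width $w$ in series to the source layer, each applying $\varphi_{\rm zig}$ to its predecessor. The size is $C_1w(n+1)\le d$, so Lemma A.6 applies.

Applying Lemma A.2 to each run gives a polygonal path with at most $R+\sum_r n_r$ segments. On its final portion the set of faulty gates may change, but every layer is sound at every time.

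During a swing, the mean of a layer passes through $-\frac12,-\frac16,\frac16,\frac12$ in this order or in reverse. By Lemma A.3, at these four times the mean of the next layer is alternately at most $-\frac12$ and at least $\frac12$. Each layer therefore has gain $3$. By (6.1), the number of segments is at least $3^n/2\ge2^{d/(CL)-3}$. ∎

## 7. Conclusions

The count of $d+1$ runs in [2] can conceal $(2-o(1))^d$ singular points, even for bound constraints and a nearly spherical objective. For initial guesses away from the constraint hyperplanes, no rule for selecting the fixed coordinates or the order avoids this worst case. Neither does any rule for steering batches of $o(d/\log d)$ parameters. A schedule with a polynomial worst-case count must have width at least of order $d/\log d$.

These are statements about exact solution paths. The optimization problems themselves are easy. Their variables live on widely separated scales, and a solver with a finite tolerance may step over many singular points at once. The bounds also do not apply to smoothing all complementarity conditions together, which is another proposal in [2] and amounts to relaxing all $d$ conditions.

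Two quantitative questions remain. We do not know the worst-case behavior for widths between $d/\log d$ and $d$. Nor do we know whether reopening settled indices can really lower the exponent from $d$ to the order $d/L$ of Theorem 4.3.

## Appendix A. Essential lemmas

**Lemma A.1.** *Consider any problem (2.1), any $u_0$ with no zero component, and $\mathbb I=[d]\setminus\mathbb P$. For every order of the indices there is a schedule of width one. If $\mathbb P=[d]$, there is also a schedule of width $d$ along which $(\sigma_i,u_i)\ne(0,0)$ for all $i$, except possibly at the final point.*

*Proof.* For $\kappa>0$, the equation $\chi(\sigma,-s)=\kappa$ holds exactly when $s<\kappa$ and $\sigma=\beta_\kappa'(s)$, where
$$\beta_\kappa(s)=-\kappa s-\tfrac12\kappa^2\log(\kappa-s).$$
For $\kappa=0$, it says that $\sigma$ is a subgradient at $s$ of the convex indicator $\beta_0$ of $(-\infty,0]$. In both cases $\beta_\kappa$ is convex and is minimized at $\kappa/2$.

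Fix $K\subseteq[d]$, $\eta>0$, $\mu_K\le0$, and $\kappa\ge0$ with $\kappa_K=0$. Consider solutions of (2.2) with $\sigma_K=0$ and with $\nu_i=0$ for $i\notin K$. They correspond to minimizers of $\eta f(u)+\sum_{i\notin K}\beta_{\kappa_i}(u_i)$ subject to $u_K=\mu_K$, so there is exactly one. It satisfies $f(u)\le f(\bar u)$, where $\bar u_K=\mu_K$ and $\bar u_i=\kappa_i/2$ for $i\notin K$. It is thus locally bounded and, by uniqueness, continuous in $(\eta,\mu_K,\kappa)$.

For $K=\mathbb I$ and the initial parameter values, $\bar u=u_0$. As $\eta\to0$, the point $u$ stays bounded, so $\sigma,\nu\to0$ and $u\to u_0$. This gives the first run.

An index $i\in\mathbb P$ is settled by decreasing $\kappa_i$ to zero. To settle $i\in K$, move $\mu_i$ to the value that $u_i$ takes in the solution for $K\setminus\{i\}$. On arrival, the two solutions have the same $u$, and $\nu_i\ge0$. If $\nu_i>0$, then $u_i=0$, and we transfer the value of $\nu_i$ continuously to $\sigma_i$. In either case we then remove $i$ from $K$.

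If $\mathbb P=[d]$, we may instead decrease all components of $\kappa$ proportionally. They are positive until the end, whereas $\chi(0,0)=0$. ∎

**Lemma A.2.** *If a continuous path in $X_J$ has $a$ distinct active sets and $b\le\infty$ distinct singular points, then its endpoints are joined in $X_J$ by a polygonal path with at most $\min(a,b+1)$ segments.*

*Proof.* For $A\subseteq[d]\setminus J$, let $\mathcal C_A$ be the set on which $u_i=0\le y_i$ for $i\in A$ and $u_i\le0=y_i$ for $i\notin A\cup J$. These cells are closed and convex, and their union is $X_J$. A point in two different cells is singular.

The trace $\Gamma$ of the path is connected and is covered by the $a$ cells of its active sets. Among these cells there is therefore a chain $\mathcal C_{A_0},\dots,\mathcal C_{A_r}$ that contains the initial point in its first member and the final point in its last, with points $p_i\in\Gamma\cap\mathcal C_{A_{i-1}}\cap\mathcal C_{A_i}$. In a shortest such chain the cells are distinct, and so are the points $p_1,\dots,p_r$. Hence $r+1\le a$ and $r\le b$. Join the endpoints through $p_1,\dots,p_r$. ∎

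**Lemma A.3.** *There is an absolute constant $D$ such that the averages in every ordinary layer $Y$ can be chosen as follows. Their weights are multiples of $1/D$, and each gate of an input layer is read by at most $4D$ gates of $Y$. If the values are $F$-consistent and $Y$ is sound, then*
$$|m(Y)-\varphi(m(X),m(Z))|\le\tfrac12,$$
*where $X$ and $Z$ are the input layers, and $Z$ is omitted if $\varphi$ has one argument.*

*Proof.* We use the Margulis–Gabber–Galil graphs [17, Theorem 8.2]: for every $n\ge1$ there is an $8$-regular multigraph on $n^2$ vertices whose adjacency matrix $A$ has all eigenvalues on the orthogonal complement of the constants at most $5\sqrt2<8$.

Let $\lambda=1/1536$. Fix $r$ with $((8+5\sqrt2)/16)^r\le\lambda$, and put $D=16^r$. Since $|X|$ is a square, we may form $P=((8\,\mathrm{Id}+A)/16)^r$ on $X$. This matrix is symmetric and stochastic, and its entries are multiples of $1/D$. For $x\in[-1,1]^X$, the eigenvalue bound and the Cauchy–Schwarz inequality give
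$$\frac1{|X|}\sum_{g\in X}|(Px)_g-m(X)|\le\lambda .$$

Choose $\pi:Y\to X$ with fibers of size at most $\max(1,|Y|/|X|)\le4$, and let the gate $g\in Y$ use the average $(Px)_{\pi(g)}$. The mean over $Y$ of $|(Px)_{\pi(g)}-m(X)|$ is then at most $4\lambda$. Treat $Z$ in the same way.

Each $\varphi$ is $12$-Lipschitz in each argument, so averaging contributes an error of at most $96\lambda=1/16$. The tolerance of the gates contributes at most $1/16$, and the faulty gates at most $2/8$. The total is below $1/2$. ∎

It follows that each gate of a circuit is adjacent to at most $\Delta:=10D$ others. We put $C_0=1+\Delta+\Delta^2$.

**Lemma A.4.** *Suppose that the gate values are continuous in time and $F$-consistent for a fixed $F$. A series of modules whose own exit layers are sound, and which contain $n$ sawtooth gates in total, has gain $2^{k(n-8|F|)}$.*

*Proof.* The *inner layers* of a module of level $s$ are its entry layer together with its sawtooth, if $s=0$, or the exit layers of its four submodules, if $s\ge1$. They have width $4^s$, and no layer is an inner layer of two modules. Call a module *broken* if one of its inner layers is not sound. That layer contains more than $4^s/8$ faulty gates. The sum of $4^s$ over all broken modules, at all levels, is therefore at most $8|F|$.

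For a module $M$, let $\alpha(M)$ count the sawtooth gates of $M$ that lie in no broken module contained in $M$, including $M$ itself. The sum of $\alpha$ over the series is at least $n-8|F|$. It remains to show, by induction on the level, that $M$ has gain $2^{k\alpha(M)}$ whenever its exit layer $X'$ is sound.

Take a swing of the input layer $X$. By Lemma A.3 and the first case of (5.1), it is also a swing of $X'$. This proves the claim if $M$ is broken, since then $\alpha(M)=0$.

Suppose that $M$ is not broken. The swing contains an interval on which $|m(X)|\le1/4$, with $m(X)=1/4$ at one endpoint and $m(X)=-1/4$ at the other. By Lemma A.3, this interval is a swing of the entry layer $U$. We claim that it contains $2^{k\alpha(M)}$ swings of $Z$ with disjoint interiors.

For $s\ge1$ this follows by induction, because the four submodules have sound exit layers and their values of $\alpha$ add up to $\alpha(M)$. For $s=0$, the value of $U$ passes successively, in one direction or the other, through the points $-\frac12+i2^{-k}$ for $0\le i\le2^k$. At these points $T^{k+1}$ is alternately $1$ and $-1$. The sawtooth is not faulty, so it has $2^k$ swings.

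By Lemma A.3 and the second case of (5.1), each of these swings of $Z$ is a swing of $X'$. ∎

We next express the rules by equations in which every interaction has the same sign. A *subtractive list* defines variables successively by
$$z_i=\Big(b_i-\sum_{j<i}a_{ij}z_j\Big)_+,\qquad b_i\ge0,\quad a_{ij}\ge0,\tag{A.1}$$
starting from given inputs in $[0,2]$. Note that $0\le z_i\le b_i$. A gate value $x$ is *encoded* as $x+1$.

**Lemma A.5.** *For every rule, a subtractive list computes the encoded result from the encoded inputs, in a last variable with $b_i=2$. A sawtooth needs $k+5$ variables. An ordinary rule, or the function $\psi(x)=\operatorname{clip}(4|x|-2)$, needs at most $C_1-2$ variables, where $C_1$ is an absolute constant.*

*Proof.* If $z_j\in[0,B]$, its complement $\bar z_j=(B-z_j)_+$ has the form (A.1), and $z_j=B-\bar z_j$. Using complements, any affine function of earlier variables can be written with nonpositive coefficients. Its positive part then has the form (A.1), since a negative constant term may be replaced by zero without changing the result.

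Each ordinary rule, and also $\psi$, equals $\operatorname{clip}(e)$, where $e$ is an affine combination of boundedly many inputs and positive parts of affine functions of these inputs. The identity $\operatorname{clip}(e)+1=(2-(1-e)_+)_+$ completes the list.

For a sawtooth with input $x_0$, let $x_i=T^i(x_0)$ and $p_i=(x_i)_+$. Let $\bar z=1-x_0$ be the complement of the encoded input. From $x_{i+1}=1+2x_i-4p_i$, induction gives
$$x_i=2^{i+1}-1-2^i\bar z-\sum_{l<i}2^{i-l+1}p_l .$$
Thus $\bar z,p_0,\dots,p_k$ and $(x_{k+1}+1)_+$ form a subtractive list. Taking the complement in $[0,2]$ twice supplies a last variable with $b_i=2$. ∎

**Lemma A.6.** *Let a circuit have size at most $d$, and let $\epsilon\in(0,1)$. There is a nonempty open set of data, with $\|Q-\mathrm{Id}\|<\epsilon$ and $\|c\|<\epsilon$, for each of which the following objects exist: a compact convex set $W\subset\{\|u\|<\epsilon\}$ with $\hat u$ in its interior, an affine function $\ell_g(u)$ for each gate $g$, and a set $F(J)$ of at most $C_0|J|$ gates for each $J\subseteq[d]$. The gate values $\operatorname{clip}(\ell_g(u))$ have these properties.*

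*(a) They are $F(J)$-consistent on $W\cap X_J$.*

*(b) At each point of $\partial W\cap X_J$, all but at most $(C_0+2)|J|$ sources have value at least $15/16$.*

*(c) At $\hat u$, all sources have value at most $-15/16$.*

*Proof.* *The variables.* Replace each non-source gate by its list from Lemma A.5. Replace each source by a *sensor* variable $z_i$ with $b_i=1$ and no predecessors, followed by the variable $(2-z_i)_+$, followed by the list for $\psi$ with the latter variable as its encoded input. Number the sensors first and the other variables in order of dependence. Add isolated variables with $b_i=1$ until there are $d$ in all.

Call $i$ and $j$ *neighbors* if $a_{ij}>0$ or $a_{ji}>0$. Neighbors belong to the same gate or to adjacent gates, and each variable has at most one sensor among its neighbors.

*The data.* By Cauchy's determinant formula, every square submatrix $H$ of $(1/(i+j))_{i,j\in[d]}$ is nonsingular. Fix $\Theta\ge1$ such that $\|Hv\|\ge2$ for every such $H$ whenever $\|v\|=\Theta$.

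Let $\delta>0$ be sufficiently small. Constants in $O(\cdot)$ below may depend on $d$ and the circuit, but not on $\delta$, $J$, or $u$. Put
$$(h_i,\omega_i)=\begin{cases}(0,\ \delta),&i\text{ a sensor},\\(i,\ \delta^{d+2}),&\text{otherwise}.\end{cases}$$
Define symmetric matrices $E^0$ and $E^1$ by
$$E^0_{ij}=E^0_{ji}=a_{ij}\delta^{h_i-h_j}\quad(j<i),\qquad E^1_{ij}=E^1_{ji}=\frac{\omega_j}{i+j}\quad(i\text{ a sensor},\ j\ne i),$$
with all other entries zero. The second definition is consistent because all sensors have the same $\omega_j$. The entries of $E=E^0+E^1$ are nonnegative and $O(\delta)$. Set
$$Q=(\mathrm{Id}+E)^{-1},\qquad c_i=b_i\delta^{h_i}.$$
Then $Q$ is positive definite, $\|Q-\mathrm{Id}\|<\epsilon$, and $u=c-(\mathrm{Id}+E)y$. From now on, $z_i$ and $v_i$ denote the following affine functions of $u$, and $W$ is defined in terms of them:
$$z_i=\delta^{-h_i}y_i,\qquad v_i=\omega_iy_i,\qquad W=\{u:\|v\|\le\Theta\}.$$
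Let $\ell_g=z_i-1$, where $i$ is the last variable of $g$. At $\hat u$, (2.3) gives $0\le y\le c$. Hence $v=O(\delta)$ there, and $\hat u$ is interior to $W$.

We also admit all sufficiently small perturbations of the data, and define $y,z,v,W$ using the perturbed objective. The minimizer depends continuously on the data and remains interior to $W$. In terms of the unperturbed $c$ and $E$, we then have $u=c-(\mathrm{Id}+E)y+e$ with $\|e\|\le\delta^{d+1}$ on $W$.

*The scaled equations.* Let $u\in W\cap X_J$ and $i\notin J$. Dividing $y_i=(c_i-(Ey)_i+e_i)_+$ by $\delta^{h_i}$ gives
$$z_i=\Big(b_i-\sum_{j<i}a_{ij}z_j-\sum_{j>i}a_{ji}\delta^{2(h_j-h_i)}z_j-\theta_i+O(\delta)\Big)_+,\tag{A.2}$$
where $\theta_i=\sum_{j\ne i}v_j/(i+j)$ for a sensor and $\theta_i=0$ otherwise. Indeed, $|y_j|\le\Theta/\delta$ for every sensor $j$. For a non-sensor $i$, the contribution of $E^1$ is therefore at most $d\Theta\delta^{d+1-i}=O(\delta)$.

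Let $J_1$ consist of $J$ and its neighbors, and let $J_2$ consist of $J_1$ and its neighbors. Let $F(J)$ be the set of gates that contain a variable of $J_2$. Then $|F(J)|\le(1+\Delta+\Delta^2)|J|=C_0|J|$.

The variables in $J_1$ may be very large, but the signs in (A.2) confine their influence. If $i\notin J_1$, then $i$ and all its neighbors lie outside $J$ and have nonnegative values. Since $|\theta_i|\le d\Theta$, it follows that for $i\notin J_1$,
$$0\le z_i\le b_i+O(\delta)\quad\text{(non-sensors)},\qquad 0\le z_i\le O(1)\quad\text{(sensors)}.\tag{A.3}$$
If $i\notin J_2$, then (A.3) applies to all neighbors of $i$. The second sum in (A.2) is then $O(\delta^2)$, and
$$z_i=\Big(b_i-\sum_{j<i}a_{ij}z_j-\theta_i+O(\delta)\Big)_+ .\tag{A.4}$$

*Proof of (a).* Let $g\notin F(J)$ be a non-source gate. Each input variable that it reads lies outside $J_1$ and has $b_j=2$. By (A.3), this variable is within $O(\delta)$ of the encoded value of its own gate. By (A.4), the variables of $g$ satisfy (A.1) to within $O(\delta)$. The right-hand sides of (A.1) are Lipschitz, so induction along the list shows that $g$ obeys its rule to within $O(\delta)\le1/16$.

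The same argument shows that a source outside $F(J)$, with sensor $i$, has value
$$\psi\big((2-z_i)_+-1\big)+O(\delta),\qquad\text{where}\quad z_i=(1-\theta_i+O(\delta))_+ .\tag{A.5}$$

*Proof of (b) and (c).* Let $J'$ consist of $J$ and the sensors in $J_1$, so that $|J'|\le2|J|$. We claim that $v_j=O(\delta)$ for $j\notin J'$. For a sensor this follows from (A.3). For any other $j\notin J$, we have
$$0\le y_j\le c_j+O(\delta)\|y\|+\delta^{d+1},\qquad \|y\|\le\Theta\delta^{-d-2},$$
and the claim follows on multiplying by $\omega_j=\delta^{d+2}$. For every sensor $i\notin J_2$, therefore,
$$\theta_i=\sum_{j\in J'}\frac{v_j}{i+j}+O(\delta).\tag{A.6}$$

At $\hat u$ we may take $J=\emptyset$. Then $z_i=1+O(\delta)$ for every sensor, and (A.5) gives the value $-1+O(\delta)$. This proves (c).

On $\partial W\cap X_J$ we have $\|v\|=\Theta$, and the maximum must be attained in $J'$. By the choice of $\Theta$, the sum in (A.6) has absolute value below $2$ for fewer than $|J'|$ indices $i$. For every other sensor outside $J_2$, (A.5) gives $z_i=0$ or $z_i\ge2$. If its source is not faulty, that source has value $\psi(\pm1)+O(\delta)=1+O(\delta)$. There are at most $|F(J)|+|J'|\le(C_0+2)|J|$ exceptional sources. This proves (b).

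*Rescaling.* Replacing $c$ by $\rho c$, with $\rho>0$, multiplies $\hat u$ and every $X_J$ by $\rho$. Replace $W$ by $\rho W$ and $\ell_g(u)$ by $\ell_g(u/\rho)$. Properties (a)–(c) are preserved. For small $\rho$, uniformly over a small neighborhood of the data, we obtain $\|c\|<\epsilon$ and $W\subset\{\|u\|<\epsilon\}$. ∎

## References

[1] J. P. Kernévez and E. J. Doedel, *Optimization in bifurcation problems using a continuation method*, in Bifurcation: Analysis, Algorithms, Applications, Birkhäuser, 1987, pp. 153–160.

[2] M. Li and H. Dankowicz, *Optimization with equality and inequality constraints using parameter continuation*, arXiv:1909.01422, 2019.

[3] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Stud., 7 (1978), pp. 61–73.

[4] Y. Fathi, *Computational complexity of LCPs associated with positive definite symmetric matrices*, Math. Programming, 17 (1979), pp. 335–344.

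[5] J. R. Birge and A. Gana, *Computational complexity of Van der Heyden's variable dimension algorithm and Dantzig–Cottle's principal pivoting method for solving LCP's*, Math. Programming, 26 (1983), pp. 316–325.

[6] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3 (2012), pp. 168–195.

[7] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proc. ICML, 2012.

[8] W. D. Morris, Jr., *Lemke paths on simple polytopes*, Math. Oper. Res., 19 (1994), pp. 780–789.

[9] R. Savani and B. von Stengel, *Hard-to-solve bimatrix games*, Econometrica, 74 (2006), pp. 397–429.

[10] A. E. Black, *Exponential lower bounds for many pivot rules for the simplex method*, arXiv:2403.04886.

[11] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

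[12] M. Telgarsky, *Benefits of depth in neural networks*, in Proc. COLT, 2016.

[13] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. STOC, 2024.

[14] J. von Neumann, *Probabilistic logics and the synthesis of reliable organisms from unreliable components*, in Automata Studies, Princeton University Press, 1956, pp. 43–98.

[15] N. Pippenger, *On networks of noisy gates*, in Proc. FOCS, 1985, pp. 30–38.

[16] P. Erdős, R. L. Graham, and E. Szemerédi, *On sparse graphs with dense long paths*, Comput. Math. Appl., 1 (1975), pp. 365–369.

[17] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006), pp. 439–561.
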